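# The Resolution of Extended Chow Liu on High Girth Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Extended Chow Liu algorithm (ECL) learns a graphical model of girth at least $g$, in which queries are then answered by belief propagation (BP). We determine what a given girth achieves for Ising models with bounded fields, degrees at most $d\ge3$ and edge strengths $|\tanh J_{ij}|\le\lambda$.

When $(d-1)\lambda<1$ and $g$ is large, the answer is governed by $\epsilon_g=(\lambda\sqrt{d-1})^g$. Given exact pairwise marginals, ECL finds every edge stronger than $C\epsilon_g$, and we construct a model on which it loses an edge of strength $c\epsilon_g/g$. Its answers to single-variable conditional queries have KL error $O(\epsilon_g^2)$, however weak the edges are. Conversely, there is a distribution in the class for which BP has error $\Omega(\epsilon_g^2/g^2)$ on every Ising model over the same variables, whatever its graph and parameters.

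For zero-field ferromagnets we also find the large girth limit at every temperature. The edge strength that ECL needs tends to $\min(\lambda,m^2)$, where $m$ is the spontaneous magnetization of the $d$-regular tree.

## 1. Introduction

A learned graphical model is useful to the extent that it answers probabilistic queries correctly. For trees, the algorithm of Chow and Liu (1968) supplies a model in which exact inference is easy. Heinemann and Globerson (2014), henceforth HG, carried this idea over to graphs without short cycles. Their ECL algorithm adds pairs in order of mutual information, subject to a bound $g$ on the girth, and leaves inference to BP.

HG prove that this succeeds when interactions are neither too strong nor too weak. In our notation, they need $\lambda<1/(140d)$ and edge strengths of order at least $(140d\lambda)^{g/8}$. Their bound on the KL error of a query is at best of order $(140d\lambda)^{g/4}$. How far can these guarantees be improved, either by a better analysis or by a better learner?

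Other learning guarantees for high girth models appear in Netrapalli et al. (2010), Anandkumar et al. (2012) and Wu et al. (2013). The last of these covers the whole range $(d-1)\lambda<1$, using conditional independence tests. To our knowledge, such analyses bound the effect of long cycles by powers of $(d-1)\lambda$ or of larger numbers. In the other direction, a single cycle makes BP err by about $\lambda^g$ (Weiss, 2000). The gap between these rates is exponential in $g$. Ihler (2007) bounds the BP error on a given graph using the self-avoiding walk tree of Weitz (2006). Dong and Jain (2026) find the optimal dependence on girth for a different problem, the Bethe approximation of the permanent.

A lower bound for learning must also overcome a second difficulty. A learner may deliberately return wrong parameters, so that its errors cancel those of inference (Wainwright, 2006). Some marginals cannot be reproduced in this way (Heinemann and Globerson, 2011; Pitkow et al., 2011), but those obstructions come from non-convexity of the Bethe free energy. We need one that applies when BP is a contraction.

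We show that the correct rate is $\lambda\sqrt{d-1}$, the geometric mean of the two rates above. For $(d-1)\lambda<1$, it determines the weakest edge that ECL is sure to recover, up to a factor $O(g)$ (Theorem 1). It also determines the best KL error attainable by running BP on any Ising model without hidden variables, up to a factor $O(g^2)$, and ECL attains this rate (Theorems 3 and 4). As in the work of Bresler and Karzand (2020) on trees, the query guarantee needs no minimum edge strength. Both lower bounds come from one graph, in which the number of short paths between two vertices is nearly the largest that the girth permits.

The rate stays below $(d-1)^{-1/2}$ all the way to the uniqueness threshold $(d-1)\lambda=1$. Beyond the threshold, no girth makes ECL sensitive to arbitrarily weak edges. Long range order is known to defeat simple structure learners (Bento and Montanari, 2011). Theorem 2 gives its exact cost for ECL on zero-field ferromagnets as $g\to\infty$.

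## 2. Problem Formulation

An Ising model on a graph $G=(V,E)$ with $p$ vertices is a distribution
$$P(x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{-1,1\}^V .$$
The *strength* of an edge is $s_{ij}=|\tanh J_{ij}|$. Fix $d\ge3$, $\lambda\in(0,1)$ and $h_{\max}\ge0$, and put
$$b=d-1,\qquad \epsilon_g=(\lambda\sqrt b)^g .$$
Let $\mathcal M_g$ be the class of models, of any size, with degrees at most $d$, girth at least $g$, strengths at most $\lambda$ and $|h_i|\le h_{\max}$. Let $\mathcal M_g^+$ be its zero-field ferromagnets, those with $h=0$ and $J>0$.

Positive constants $c,C$ and the meaning of "large $g$" depend only on $d,\lambda,h_{\max}$, except where stated. Constants may change from line to line.

**Belief propagation.** Evidence $X_O=x_O$ is folded into the fields of the remaining vertices. With $f_J(y)=\operatorname{atanh}(\tanh J\tanh y)$, the BP equations and belief fields are
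$$y_{i\to j}=h_i+\sum_{k\in N(i)\setminus j}f_{J_{ki}}(y_{k\to i}),\qquad B_i=h_i+\sum_{k\in N(i)}f_{J_{ki}}(y_{k\to i}).\tag{2.1}$$
The summands are the *messages*. The answer $\tau_i(\cdot\mid x_O)$ is the distribution with mean $\tanh B_i$. We will use
$$|f_J(y)|\le|J|,\qquad |\partial_yf_J|\le|\tanh J|,\qquad|\partial_Jf_J|\le1 .\tag{2.2}$$
Following HG, we average the error over the evidence. The *query loss* is
$$\mathcal L=\max_{O,\ i\notin O}\ \mathbb E_{x_O\sim P}\,D_{KL}\big[P(X_i\mid x_O)\,\big\|\,\tau_i(\cdot\mid x_O)\big].$$

**The algorithm.** ECL receives consistent pairwise marginals $\mu_{ij}$. It examines all pairs in decreasing order of the weight $w_{ij}=\sqrt{I(\mu_{ij})}$, where $I$ is mutual information. Ties are broken arbitrarily. A pair is accepted if it closes no cycle shorter than $g$. Let $\hat E$ be the set of accepted pairs, and write
$$\log\frac{\mu_{ij}(x_i,x_j)}{\mu_i(x_i)\mu_j(x_j)}=K_{ij}x_ix_j+U_{ij}x_i+U_{ji}x_j+\text{const}.$$
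The output is the model on $\hat E$ with the canonical parameters
$$\hat J_{ij}=K_{ij},\qquad \hat h_i=\operatorname{atanh}\mathbb E_{\mu_i}X_i+\sum_{j:\,ij\in\hat E}U_{ij}.\tag{2.3}$$
For finite samples we also use a variant, $\mathrm{ECL}_d$, which additionally rejects a pair if one of its ends already has degree $d$.

**Definition 1.** ECL *fails* on a model if, given its exact marginals, it can return $\hat E\not\supseteq E$. The *resolution* $a_g$ is the supremum of $\min_{e\in E}s_e$ over models in $\mathcal M_g$ on which ECL fails, or zero if there are none. Define $a_g^+$ in the same way using $\mathcal M_g^+$.

Thus $a_g$ measures how far HG's lower bound on the edges can be relaxed.

## 3. A High Girth Graph with Many Short Paths

Our examples consist of two trees joined at their leaves. Such graphs were used by Ganguly and Srivastava (2018) and by Alon et al. (2021). The latter adapt the method of Erdős and Sachs (1963) to obtain girth about $2\log_{2b-1}N$ with $N$ leaves. A sharp exponent requires girth about $2\log_bN$. We obtain it by joining the leaves through paths of length $O(\log g)$.

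**Lemma 1.** *For large $g$, put $D=g-3$. There is a graph $\Gamma$ with degrees at most $d$, girth at least $g$ and at most $b^{g/2}$ vertices, with the following properties.*

- *Its vertices lie in levels $0,\dots,D$, and its edges join consecutive levels. Each vertex has at most $b$ neighbors in the next level.*
- *The first and last levels are single vertices $o,o'$, of degree at most $b$.*
- *Every vertex lies on an $o$–$o'$ path of length $D$, and the number of these paths is $N\ge b^{(g-7)/2}/(20g)$.*

*Proof.* Let $k$ be the largest integer for which $L=D-2k$ satisfies $b^{L/2}\ge10bg$. Then $b^{L/2}<10b^2g$. Take complete $b$-ary trees $T,T'$ of depth $k$, rooted at $o,o'$. We repeatedly join an unused leaf of $T$ to an unused leaf of $T'$ by a new path of length $L$, called a connector. The girth remains at least $g$ if the two leaves were at distance at least $2k+3$.

Fix an unused leaf of $T$. A path from it to an unused leaf of $T'$ consists of $j\ge2$ leaf-to-leaf tree segments, separated by $j-1$ connectors. A segment of length $2t$, where $1\le t\le k$, can be chosen in at most $b^t$ ways given its start. Each connector is determined by its start.

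If the path has length at most $2k+2$, the half-lengths of its segments sum to some $A\le k+1-(j-1)L/2$. Given $A$, there are at most $k^{j-1}$ choices of half-lengths. Hence the number of such paths is at most
$$\sum_{j\ge2}2b^{k+1}\big(kb^{-L/2}\big)^{j-1}<b^k/4 .$$
We can therefore continue until there are $N\ge b^k/2$ connectors, which gives the stated bound on $N$. Finally, delete all vertices that lie on no $o$–$o'$ path of length $D$. At most $(L+4)b^k\le b^{g/2}$ vertices remain. ∎

## 4. Model Assumptions and Their Consequences

Throughout this section the model is in $\mathcal M_g$, $b\lambda<1$ and $g$ is large. In particular, $\lambda<1/2$.

Girth limits the number of walks between two vertices as well as their lengths. This observation is familiar from bounds on the number of shortest cycles (see Fortier Bourque and Petri, 2022). Let $W_L(i,j)$ be the sum of $\lambda^{\text{length}}$ over non-backtracking walks from $i$ to $j$ of length at least $L$.

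**Lemma 2.** *For all $i,j$ and each fixed $R\ge0$, if $g$ is large enough in terms of $R$, then*
$$W_{g-R}(i,j)\le C_R\,\epsilon_g,\qquad W_0(i,j)\le\lambda^{\operatorname{dist}(i,j)}+C\lambda^{g/2},\qquad\sum_jW_0(i,j)\le C .$$

*Proof.* Two distinct non-backtracking walks with the same ends have total length at least $g$, since their union is not a forest. Put $r=\lfloor(g-3)/2\rfloor$. A walk of length $L\ge r$ from $i$ to $j$ is then determined by its first $L-r$ steps, so there are at most $2b^{L-r}$ of them. Summing gives
$$W_L(i,j)\le Cb^{-g/2}(b\lambda)^L\qquad(L\ge r).$$
This proves the first bound. It also proves the second, since at most one walk is shorter than $r$. The third follows from $\sum_L2(b\lambda)^L<\infty$. ∎

Let $S(i,j)$ be the sum, over simple paths from $i$ to $j$, of the product of their edge strengths. Define the influence
$$\iota(j\to i)=\tfrac12\big|\mathbb E[X_i\mid X_j=1]-\mathbb E[X_i\mid X_j=-1]\big| .$$
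Part (a) below is a standard extension of the path bound of Fisher (1967). Part (b) combines Lemma 2 with the tree comparison used by Ihler (2007).

**Lemma 3.** *The following hold with arbitrary fields, and hence after any evidence is folded in.*

*(a) $|\operatorname{Cov}(X_i,X_j)|\le\iota(j\to i)\le1.1\,S(i,j)$ for $i\ne j$.*

*(b) BP has a unique fixed point, and $|B_i-\operatorname{atanh}\mathbb EX_i|\le C\epsilon_g$.*

*Proof.* We use the theorem of Weitz (2006) for binary pairwise models. Consider the tree of non-backtracking walks from $i$, each stopped when it first repeats a vertex. Pin the stopped walks to $\pm1$, according to a rule that depends only on the graph. Then the root marginal of this tree equals the marginal of $X_i$.

For (a), apply the theorem to $G-j$. Flipping $X_j$ changes the field of each neighbor $k$ by $2|J_{jk}|\le2.2s_{jk}$. By (2.2), such a change is multiplied by at most $s_e$ on each edge $e$ on its way to the root. The root field thus changes by at most $2.2S(i,j)$. Also, $|\operatorname{Cov}(X_i,X_j)|=\iota(j\to i)\operatorname{Var}X_j$.

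For (b), the update (2.1) contracts the maximum norm by the factor $b\lambda$. Unroll its fixed point along the same tree. The two recursions differ only at stopped walks, where the messages differ by at most $2.2\lambda$. A stopped walk is a path from $i$ to some $j$, followed by a cycle through $j$. So the root fields differ by at most $2.2\sum_jW_0(i,j)W_g(j,j)\le C\epsilon_g$. ∎

Since the fields and degrees are bounded, all entries of the pairwise marginals are at least some $c>0$. On tables with entries bounded below,
$$w,K,U\text{ are Lipschitz},\qquad c|\operatorname{Cov}|\le w\le C|\operatorname{Cov}|,\qquad|K|+|U|\le Cw.\tag{4.1}$$
To see this, use the two means and the covariance $z$ as coordinates. The functions $K,U$ are smooth and vanish at $z=0$. The function $I$ and its $z$-derivative vanish there, and $\partial_z^2I=\frac1{16}\sum_{x,x'}\mu(x,x')^{-1}>0$. Hence $w$ is $|z|$ times a smooth positive function.

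**Lemma 4.** *With exact marginals and $\hat E=E$, each parameter in (2.3) is within $C\epsilon_g$ of the true one. In particular, $|J_e|\le C(w_e+\epsilon_g)$ for $e\in E$.*

*Proof.* In $G-i$, every path between two neighbors of $i$ has length at least $g-2$. By Lemmas 2 and 3(a), their mutual influences are at most $C\epsilon_g$ under any conditioning. By the chain rule, their joint law $Q$ in $G-i$ is within $C\epsilon_g$ of a product law.

The law of $X_i$ and its neighbors in $G$ is proportional to
$$Q(x_{N(i)})\exp\Big(h_ix_i+\sum_jJ_{ij}x_ix_j\Big).$$
It is therefore within $C\epsilon_g$ of a star model with couplings $J_{ij}$ and central field $h_i$. Formula (2.3) is exact on trees and Lipschitz in the marginals, which gives the first claim. The second follows from (4.1). ∎

## 5. Theoretical Analysis

We first determine the resolution in the correlation decay regime, and then turn to stronger interactions.

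**Theorem 1.** *If $(d-1)\lambda<1$, then for large $g$,*
$$c\,\epsilon_g/g\ \le\ a_g^+\ \le\ a_g\ \le\ C\epsilon_g .$$

### 5.1. Structure Consistency

The upper bound is the case $\nu=0$ of the next lemma. Correlations at distance $g/2$ can be exponentially larger than $\epsilon_g$, so the proof must use the fact that ECL rejects short cycles.

**Lemma 5.** *Under the assumptions of Section 4, suppose that each entry of the input marginals has error at most $\nu\le c$. Put $\Delta=\epsilon_g+\nu$. For both ECL and $\mathrm{ECL}_d$, every pair in $\hat E\setminus E$ or $E\setminus\hat E$ has weight at most $C\Delta$, and every $e\in E\setminus\hat E$ has $|J_e|\le C\Delta$.*

*Proof.* Write $w$ for true weights. They differ from the input weights by at most $C\nu$. Until a non-edge is accepted, every true edge examined is accepted. If no non-edge is ever accepted, there is nothing to prove.

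Otherwise, let $uv$ be the first accepted non-edge, and let $\omega$ be its input weight. Call the true edges that have not yet been examined *pending*. By Lemma 4, a pending edge satisfies
$$w_e\le\omega+C\nu,\qquad s_e\le|J_e|\le C(\omega+\Delta).$$
All missed edges are pending, and all accepted non-edges have input weight at most $\omega$. So it suffices to show that $\omega\le C\Delta$. Since $uv$ was accepted, every $u$–$v$ path in $G$ of length at most $g-2$ contains a pending edge.

*Distant pairs.* Suppose that $\operatorname{dist}(u,v)>R$. Separate the paths of length at most $g-2$ from the others. Lemmas 2 and 3(a) give
$$w_{uv}\le CS(u,v)\le C(\omega+\Delta)(\lambda^R+\lambda^{g/2})+C\epsilon_g .$$
Fix the constant $R$ so that the coefficient of $\omega+\Delta$ is at most $1/2$ for large $g$. Then $\omega\le C\Delta$.

*Nearby pairs.* Suppose that $2\le\operatorname{dist}(u,v)\le R$. Let $i,j,k$ be distinct vertices lying in this order, in either direction, on the shortest $u$–$v$ path. Every path from $i$ to $k$ that avoids $j$ has length at least $g-R$. Thus $|\operatorname{Cov}(X_i,X_k\mid X_j)|\le C\epsilon_g$, and the law of the triple is within $C\epsilon_g$ of the Markov chain $P(x_i,x_j)P(x_k\mid x_j)$.

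The last channel of this chain has influence $\iota\le1.1(\lambda+C\lambda^{g/2})\le0.64$. A binary channel with influence $\iota$ copies its input, up to a fixed sign, with probability $\iota$, and otherwise outputs independent noise. By convexity of mutual information in the channel, the chain satisfies $I(X_i;X_k)\le\iota I(X_i;X_j)$. With (4.1), this gives
$$w_{ik}\le0.8\,w_{ij}+C\epsilon_g .$$
The shortest path contains a pending edge $e$. One or two applications of the last inequality give $w_{uv}\le0.8w_e+C\epsilon_g$. Hence $\omega\le0.8\omega+C\Delta$. ∎

### 5.2. A Model on Which ECL Fails

The following criterion lets us prove failure without following the whole run.

**Lemma 6.** *Suppose that an edge $e$ and a non-edge $uv$ satisfy:*

1. *$\operatorname{dist}_G(u,v)\le g-2<\operatorname{dist}_{G-e}(u,v)$;*
2. *$w_{uv}>w_e$;*
3. *$w_{uv}>w_{ij}$ whenever $\operatorname{dist}_G(i,j)\ge g-1$.*

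*Then ECL fails, however ties are broken.*

*Proof.* Suppose that $\hat E\supseteq E$. Since $\hat E$ has girth at least $g$, each pair in $\hat E\setminus E$ has $G$-distance at least $g-1$. These pairs, and $e$, are examined after $uv$. When $uv$ is examined, the current graph is therefore contained in $G-e$, and $uv$ is accepted. Together with $E$ it forms a cycle shorter than $g$, a contradiction. ∎

For a zero-field model on $G$, write $\langle uv\rangle_G=\mathbb EX_uX_v$, and likewise for longer products. The weight $w_{uv}$ is strictly increasing in $|\langle uv\rangle_G|$. For a ferromagnetic edge $e=ij$,
$$\langle uv\rangle_G=\frac{\langle uv\rangle_{G-e}+s_e\langle uvij\rangle_{G-e}}{1+s_e\langle ij\rangle_{G-e}} .\tag{5.1}$$

*Proof of the lower bound in Theorem 1.* Take the zero-field ferromagnet with all strengths $\lambda$ on the graph $\Gamma$ of Lemma 1. We first show that
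$$\langle oo'\rangle_\Gamma\ge\tfrac12N\lambda^D\ge c\,\epsilon_g/g .\tag{5.2}$$
For a subgraph $H$, let $Z(H)=\sum_A\lambda^{|A|}$, summed over edge sets of $H$ with all degrees even. By the high temperature expansion, $Z(\Gamma)\langle oo'\rangle_\Gamma$ is the corresponding sum over edge sets whose odd vertices are exactly $o,o'$. Keep only the sets in which the component of $o$ is a path $\pi$ of length $D$. This gives
$$\langle oo'\rangle_\Gamma\ge\lambda^D\sum_\pi Z(\Gamma_\pi)/Z(\Gamma),$$
where $\Gamma_\pi$ omits the at most $dg$ edges that touch $\pi$. For any edge $ij$ of any subgraph $H$, Lemmas 2 and 3(a) give
$$Z(H)/Z(H-ij)=1+\lambda\langle ij\rangle_{H-ij}\le1+C\epsilon_g .$$
Since $(1+C\epsilon_g)^{dg}\le2$ for large $g$, (5.2) follows.

Form $G$ by adding a path $o-u-z-v-o'$. Give $e=zv$ strength $a$, and the other new edges strength $\lambda$. New cycles have length at least $D+4>g$. Put
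$$\gamma=\langle uv\rangle_{G-e}=\lambda^2\langle oo'\rangle_\Gamma,\qquad a=\gamma/2 .$$
We check the conditions of Lemma 6.

1. The two distances are $2$ and $D+2=g-1$.
2. By (5.1),
$$\langle uv\rangle_G-\langle zv\rangle_G=\frac{(\gamma+a\lambda)-(\lambda\gamma+a)}{1+a\lambda\gamma}=\frac{(\gamma-a)(1-\lambda)}{1+a\lambda\gamma}>0 .$$
3. Vertices of $\Gamma$ in levels $t,t'$ are at distance at most $\min(t+t',2D-t-t')\le D$. Each new vertex is within $D+1=g-2$ of every vertex. So this condition is vacuous.

Thus ECL fails on a model whose weakest edge has strength $a\ge c\epsilon_g/g$. ∎

Adding a disjoint cycle of length $g$ preserves the three conditions. The failure therefore persists when ECL is given the exact girth.

### 5.3. Beyond Correlation Decay

Now let $\lambda\in(0,1)$ be arbitrary, and write $F_\lambda=f_{\operatorname{atanh}\lambda}$. This function is increasing and strictly concave on $[0,\infty)$, with slope $\lambda$ at zero. Let $y_*(\lambda)$ be the largest solution of $y=bF_\lambda(y)$. Iterating $bF_\lambda$ from any positive value converges to it. The spontaneous magnetization of the $d$-regular tree is
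$$m(\lambda)=\tanh\big(dF_\lambda(y_*(\lambda))\big).$$
It is zero for $b\lambda\le1$, and positive and strictly increasing for $b\lambda>1$.

**Theorem 2.** *For every $d\ge3$ and $\lambda\in(0,1)$,*
$$\lim_{g\to\infty}a_g^+=\min\{\lambda,\ m(\lambda)^2\}.$$

We use two known results.

- **Griffiths' inequalities** (Kelly and Sherman, 1968). With nonnegative couplings and fields, products of spins have nonnegative means and are nonnegatively correlated. In particular, their means increase with each coupling and field.
- **The local limit** (Montanari et al., 2012). Take zero-field ferromagnets of constant strength $\lambda'>1/b$ on $d$-regular graphs whose girth tends to infinity. The law of the spins in a ball of fixed radius around a uniform vertex converges in probability to $(\nu_++\nu_-)/2$. Here $\nu_\pm$ is the model on the tree ball with fields $\pm y_*(\lambda')$ at its leaves.

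Let $m_\rho(\lambda)$ be the root magnetization of the regular tree of depth $\rho$ with its leaves pinned to $+1$. It decreases to $m(\lambda)$ as $\rho\to\infty$. Suppose that the radius $\rho$ balls around $i$ and $j$ are disjoint trees, with strengths at most $\lambda_1$ and $\lambda_2$. Pinning both boundaries to $+1$ and applying Griffiths' inequalities gives
$$\langle ij\rangle\le m_\rho(\lambda_1)\,m_\rho(\lambda_2).\tag{5.3}$$

*Proof of Theorem 2.* Write $m=m(\lambda)$.

*Upper bound.* Suppose that all strengths are at least $a>m^2$. Choose $\rho$ with $m_\rho(\lambda)^2<a$, and let $g>4\rho+2$. Suppose that some true edge is pending when the first non-edge $uv$ is accepted. Every true edge has correlation at least $a$, so (5.3) forces $\operatorname{dist}(u,v)\le2\rho$.

The shortest $u$–$v$ path then contains a pending edge $e=ij$. In $G-e$, the distance from $u$ to $v$ is at least $g-2\rho>2\rho$. With brackets taken in $G-e$, (5.3) gives $\langle uv\rangle<s_e$, and Griffiths' inequalities give $\langle ij\rangle\ge\langle uv\rangle\langle uvij\rangle$. By (5.1), $\langle ij\rangle_G-\langle uv\rangle_G$ has the sign of
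$$\langle ij\rangle+s_e-\langle uv\rangle-s_e\langle uvij\rangle\ \ge\ \big(s_e-\langle uv\rangle\big)\big(1-\langle uvij\rangle\big)>0 .$$
So $e$ was examined before $uv$, a contradiction. Hence ECL does not fail. The bound $a_g^+\le\lambda$ is trivial.

*Lower bound.* Let $0<a<\min(\lambda,m^2)$, so that $b\lambda>1$. Choose $\lambda'$ and $q$ with
$$\max(a,1/b)<\lambda'<\lambda,\qquad\max\big(a,\ m\cdot m(\lambda')\big)<q<m^2 .$$
Put $y_0=(b-1)F_{\lambda'}(y_*(\lambda'))>0$ and $y_{t+1}=bF_\lambda(y_t)$. Choose positive integers $\rho,\ell,R$ such that
$$m_\rho(\lambda)m_\rho(\lambda')<q,\qquad a+\lambda^{2\ell}<q,\qquad\tanh^2\big(dF_\lambda(y_{R-1})\big)>q .$$
Let $g\ge4R+2\ell+2\rho+3$.

Start from a $d$-regular graph of very large girth with all strengths $\lambda'$, and take vertices $u,v$ at distance $2g$. Make three changes:

- Raise the strengths to $\lambda$ inside the radius $R$ balls around $u$ and $v$.
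- Delete the two edges by which the shortest $u$–$v$ path leaves these balls.
- Join the two ball vertices that lost an edge by a new path with $2\ell+1$ edges. Its middle edge $e$ has strength $a$, and the others have strength $\lambda$.

The resulting model $G$ is in $\mathcal M_g^+$ and satisfies condition 1 of Lemma 6. By (5.1), the correlation across $e$ is at most $a+\lambda^{2\ell}<q$.

The two balls and the new path form a set of diameter at most $4R+2\ell+1$. In any pair at distance at least $g-1$, one vertex is therefore more than $\rho$ away from this set. By (5.3), the pair has correlation below $q$.

It remains to arrange that $\langle uv\rangle_G>q$. We have $\langle uv\rangle_G\ge\langle uv\rangle_{G-e}$, and the two dangling paths in $G-e$ can be summed out. The first two changes multiply the original distribution by a fixed positive, flip-invariant function of the spins within distance $3g$ of $u$.

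Let the girth of the starting graph tend to infinity. By the local limit, we can choose $u$ so that $\langle uv\rangle_{G-e}$ converges to its value under $\nu_+$ with these two changes. There, $u$ and $v$ lie in different components of a forest. Every boundary vertex of their radius $R$ balls receives a total message of at least $y_0$ from outside. The limit is thus at least $\tanh^2(dF_\lambda(y_{R-1}))>q$.

Lemma 6 now applies, so $a_g^+\ge a$ for all sufficiently large $g$. ∎

## 6. Accuracy on Probabilistic Queries

We return to the regime $b\lambda<1$. We show that the structural mistakes of ECL do not affect the order of its error, and then that no other Ising model gives BP a better exponent.

### 6.1. The Accuracy of ECL

**Theorem 3.** *Let $(d-1)\lambda<1$, let $g$ be large, and let $P\in\mathcal M_g$.*

*(a) Given exact marginals, ECL returns a model with $\mathcal L\le C\epsilon_g^2$.*

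*(b) Given $n\ge C\log(p/\delta)$ independent samples, $\mathrm{ECL}_d$ returns, with probability at least $1-\delta$, a model with*
$$\mathcal L\le C\Big(\epsilon_g^2+\frac{\log(p/\delta)}n\Big).$$

*In both cases BP converges from any initialization, and the KL bound holds for every value of the evidence.*

*Proof.* In (a), let $\nu=0$. In (b), Hoeffding's inequality lets us take $\nu=\sqrt{\log(4p^2/\delta)/(2n)}$ in Lemma 5. Put $\Delta=\epsilon_g+\nu$. We claim that
$$\eta:=\max_i\Big(|\hat h_i-h_i|+\sum_j|\hat J_{ij}-J_{ij}|\Big)\le C\Delta .\tag{6.1}$$
By Lemma 4 and (4.1), this would hold with $\hat E=E$. By Lemma 5 and (4.1), each missing or extra edge at $i$ adds at most $C\Delta$. There are at most $d$ missing edges at $i$. In (b) there are also at most $d$ extra edges, which proves the claim in that case.

In (a), the set $A$ of extra neighbors of $i$ may be large. By (4.1) and Lemma 3(a), it suffices to show that $\sum_{j\in A}S(i,j)\le C\epsilon_g$. Paths that use a missing edge contribute at most $C\epsilon_g\sum_jW_0(i,j)\le C\epsilon_g$.

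Every other path from $i$ to some $j\in A$ lies in $\hat E$ and forms a cycle with $ji$. Its length $L$ is thus at least $g-1$. Moreover, it is determined by $L$ and its first $L-r$ steps, where $r=\lfloor(g-3)/2\rfloor$. Indeed, two different endings, each extended to $i$, would be distinct non-backtracking walks in $\hat E$ with the same ends and total length $2r+2<g$. These paths contribute at most
$$\sum_{L\ge g-1}2b^{L-r}\lambda^L\le C\epsilon_g .$$
This proves (6.1). Folding in evidence does not increase $\eta$.

Regard the learned model as a model on $E\cup\hat E$. Measure differences of the fields $y_{i\to j}$ in the maximum norm, with weight $1$ on $E$ and weight $1/2$ on $\hat E\setminus E$. Since $d/2\le b$, the BP update has Lipschitz constant at most $b\lambda+3\eta<1$. So BP converges to a unique fixed point.

By (2.2), the restriction of this fixed point to $E$ satisfies the true BP equations up to an additive error $\eta$. It is therefore within $\eta/(1-b\lambda)$ of the true BP fixed point, and the belief fields differ by at most $C\eta$. By Lemma 3(b), each learned belief field is within $C\Delta$ of $\operatorname{atanh}\mathbb E[X_i\mid x_O]$. Finally, two binary distributions whose fields differ by $t$ have KL divergence at most $t^2/2$. ∎

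### 6.2. A Lower Bound for Every Learned Model

**Theorem 4.** *Let $(d-1)\lambda<1$ and let $g$ be large. There is a model $P\in\mathcal M_g^+$, with all strengths equal to $\lambda$, for which the following holds. Take any Ising model on the same variables, with any graph and parameters, and answer each query using any of its BP fixed points. Then*
$$\mathcal L\ge c\,\epsilon_g^2/g^2 .$$

The proof plays two kinds of query against each other. When all other variables are observed, BP is exact, so the parameters must be nearly correct. When only one variable is observed, nearly correct parameters let the evidence return along the $N$ paths of $\Gamma$ and be counted again.

*Proof.* Take $\Gamma$ together with the path $o-u-z-v-o'$, and attach a leaf $z'$ to $z$. Give every edge the coupling $J=\operatorname{atanh}\lambda$, and set all fields to zero. Then $p\le b^{g/2}+4$ and $\mathbb E[X_z\mid X_{z'}=1]=\lambda$.

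*Step 1: BP is biased at the true parameters.* The evidence $X_{z'}=1$ puts the field $J$ on $z$. Iterating from zero shows that the fixed point is nonnegative.

For a vertex $i$ in level $t$ of $\Gamma$, let $N_i\le b^t$ be the number of paths of length $t$ from $o$ to $i$. We claim that
$$y_{i\to j}\ge c_tN_i\lambda^t,\qquad\text{where }c_0=\lambda^3,\quad c_{t+1}=c_t\big(1-(b\lambda)^{2t}/3\big),$$
for every neighbor $j$ in the next level. When $i=o'$, we take $j=v$.

For $t=0$, the message arriving through $u$ is at least $F_\lambda(F_\lambda(J))\ge\lambda^3$. For the induction step, use the monotonicity of $F_\lambda$ and the bound
$$F_\lambda(y)\ge\lambda\tanh y\ge\lambda y(1-y^2/3)$$
at $y=c_tN_i\lambda^t\le(b\lambda)^t$. Then sum over the predecessors of a vertex in level $t+1$. This proves the claim.

Since $b\lambda<1$, we have $\inf_tc_t>0$. Two more steps, from $o'$ through $v$ to $z$, give
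$$B_z\ge J+cN\lambda^D,\qquad\text{so}\qquad\tanh B_z-\lambda\ge c\,\epsilon_g/g .\tag{6.2}$$

We also need to bound the sum $M$ of all messages. We have $F_\lambda(y)\le\lambda y$ for $y\ge0$, and each message enters at most $b$ of the fields $y_{i\to j}$. Thus $M\le\lambda(dJ+bM)$, and
$$\sum_kB_k=J+M\le C.\tag{6.3}$$

*Step 2: small loss forces nearly correct parameters.* Let $(J',h')$ be the other model, and put $\sigma=\sqrt{\mathcal L}$. We may assume that $\sigma\le\epsilon_g$. For a vertex $i$, let
$$\phi(x)=h_i'+\sum_{j\ne i}(J'_{ij}-J_{ij})x_j .$$
With $O=V\setminus\{i\}$, this is the difference between the belief field and the true conditional field. The latter is at most $dJ$ in absolute value. Pinsker's inequality therefore gives
$$\mathbb E_P\min(\phi^2,1)\le C\sigma^2 .$$
Flipping $x_j$ changes $P(x)$ by a bounded factor and changes $\phi$ by $2|J'_{ij}-J_{ij}|$. Flipping all spins preserves $P(x)$, and $\phi(x)+\phi(-x)=2h_i'$. For large $g$ it follows that, for all $i,j$,
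$$|J'_{ij}-J_{ij}|\le\eta,\qquad|h_i'|\le\eta,\qquad\text{where }\eta=C\sigma .$$
The example is small enough that $p\eta\le C(b\lambda)^g$, which tends to zero.

*Step 3: nearly correct parameters keep the bias.* Fold in $X_{z'}=1$. Regard the other model as a model on the complete graph, since zero couplings send zero messages. Let $y',B'$ be its chosen fixed point and belief fields. Put
$$\xi=\max_i\sum_{k:\,ki\notin E}\big|f_{J'_{ki}}(y'_{k\to i})\big| .$$
On the true edges, $y'$ satisfies the true BP equations up to an error of $(d+2)\eta+\xi$. By contraction,
$$|B'_k-B_k|\le C(\eta+\xi)\qquad\text{for all }k.\tag{6.4}$$
For a non-edge $ki$, we have $|y'_{k\to i}|\le|B'_k|+\eta$. Its message is thus at most $\eta\big(B_k+C(\eta+\xi)\big)$ in absolute value. Summing over $k$ and using (6.3),
$$\xi\le C\eta+Cp\eta(\eta+\xi).$$
Since $p\eta\to0$, we get $\xi\le C\eta$. Then (6.4) gives $|B'_z-B_z|\le C\sigma$.

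The evidence $X_{z'}=1$ has probability $1/2$, so Pinsker's inequality also gives $|\tanh B'_z-\lambda|\le2\sigma$. Comparing with (6.2), we obtain $\sigma\ge c\epsilon_g/g$. ∎

## 7. Discussion

For fixed $d,\lambda,h_{\max}$ with $(d-1)\lambda<1$, Theorem 1 identifies the girth at which ECL is sure to recover edges of strength $\epsilon$. By Theorems 3 and 4, the same girth is necessary and sufficient for query loss $\epsilon^2$ when BP is run on a learned Ising model over the observed variables. In both cases it is
$$g=\frac{\log(1/\epsilon)}{\log\big(1/(\lambda\sqrt{d-1})\big)}\pm O(\log\log(1/\epsilon)).$$
In the worst case, neither a denser graph nor parameters tuned to BP can improve the leading term achieved by the greedy rule and its closed-form parameters.

Several questions remain. The factor $g$ in Theorem 1 and the factor $g^2$ between Theorems 3 and 4 both come from the path count in Lemma 1, and we do not know whether they can be removed. Theorem 4 does not cover models with additional hidden variables, or inference methods other than BP. At $(d-1)\lambda=1$, Theorem 2 shows that $a_g^+\to0$ but gives no rate. Above that point it gives only a lower bound for models with fields or mixed signs. Finally, we have treated single-variable queries, and the optimal girth for HG's guarantee on the full likelihood remains open.
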